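# Refutable Inference of Nonlinear Functions Computed by Loop Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A refutable learner must identify its target when the target lies in the hypothesis space, and must reject the space otherwise. Miyahara proved that the simple functions, which are the functions computed by loop programs without nested loops, are refutably and finitely inferable once the number of predecessor operations and the product of the divisors are bounded. These functions grow at most linearly.

We show that the same two bounds suffice when multiplication and exponentiation are used without limit. We also determine exactly which finite sets of piecewise increasing operations can be used without limit while keeping refutable inferability. The criterion is the preservation of certain congruences, and it implies inferability from arbitrary partial data. Finally, we slice every higher level of the loop hierarchy, and the class of all primitive recursive functions, into refutably and finitely inferable classes closed under sums and products.

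## 1. Introduction

Mukouchi and Arikawa [MA95] proposed that a discovery system should be able to refute its whole hypothesis space. Miyahara [Miy95] examined this requirement for the loop programs of Meyer and Ritchie [MR67]. Let $\mathcal FLoop(\nu)$ be the class of functions computed with loops nested at most $\nu$ deep. He showed that no $\mathcal FLoop(\nu)$ with $\nu\ge1$ is refutably inferable. His main theorem [Miy95, Theorem 3] slices $\mathcal FLoop(1)$ into refutably and finitely inferable classes by bounding two measures of a program, $\#pred$ and $\Pi dvs$.

However, $\mathcal FLoop(1)$ does not contain the products $ma$, $mc^2$ and $nRT$ that motivate that paper. Later work compared and characterized the types of refutable inference for abstract classes of recursive functions [JKWZ03], and extended them to real-valued functions [HHMA05]. We know of no extension of Miyahara's theorem to programs with products or nested loops.

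We prove three results.

- **Multiplication and exponentiation need no bound.** With both added, the classes remain refutably and finitely inferable. The smallest class then contains every polynomial with natural coefficients.
- **There is an exact criterion for adding operations.** A finite set of piecewise increasing recursive operations keeps all the classes refutably inferable if and only if, for every $m$, it preserves a congruence of $(N,+)$ of finite index that refines congruence modulo $m$. In that case it is enough to bound the divisors and the *nesting depth* of predecessors, quotients and remainders, and the data may omit any set of inputs.
- **The whole loop hierarchy can be sliced.** Each $\mathcal FLoop(\nu)$ with $\nu\ge2$, and the class of all primitive recursive functions, has a rich series of refutably and finitely inferable classes closed under sums, products and zero tests.

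Sections 2 and 3 fix the framework and recall known results. Section 4 proves that the congruence criterion is necessary. Section 5 proves that it is sufficient and contains the main theorem, Theorem 3. Section 6 treats arbitrary nested loops.

## 2. Refutable Inference from Complete and Partial Data

Let $N=\{0,1,2,\ldots\}$. For a set $S$ of programs, $\mathcal FS$ is the set of functions they compute. A *class* is a set $\mathcal FS$, where $S$ is a recursively enumerable set of total programs of positive arities. Hypotheses for the class are taken from $S$.

An $n$-ary *fact* is a pair $(\mathbf x,y)\in N^n\times N$. A function $f$ *explains* a set $G$ of facts if $f(\mathbf x)=y$ for all $(\mathbf x,y)\in G$. A *presentation* of a total function is a sequence that lists its graph.

**Definition 1.** A *refutably inductive inference machine* (RIIM) is an algorithm that reads facts, may output programs, and may output "refute" and stop. Let $M$ be an RIIM and $C$ a class.

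(1) [MA95, Miy95] $M$ *refutably infers* $C$ if, on every presentation of every total function $f$, it converges to a program for $f$ when $f\in C$ and refutes when $f\notin C$. It does so *finitely* if it outputs only one program when $f\in C$.

(2) $M$ *refutably infers $C$ from partial data* if the following holds for every infinite sequence of facts of one arity. If some member of $C$ explains all the facts, then $M$ converges to a program for such a member. Otherwise $M$ refutes.

Inference from partial data implies refutable inference. Lange and Watson [LW94] studied incomplete data for languages under a different criterion.

**Definition 2.** [Miy95] Let $C_*$ be a class that is not refutably inferable. An increasing series $\{C(m)\}$ of refutably inferable classes with union $C_*$ is a *1-dimensional rich series slicing* $C_*$ if its first member and each difference $C(m+1)\setminus C(m)$ contain infinitely many functions of every arity. A *2-dimensional* rich series has two indices and satisfies these conditions in each.

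Let $FinFunc^1$ be the class of characteristic functions of finite subsets of $N$. The next lemma is the usual accumulation point argument; compare [MA95, JKWZ03].

**Lemma 1.** Let $C$ be a class.

(1) If $f\notin C$ is total and each finite part of its graph is explained by a member of $C$, then every RIIM fails on $f$ or on a member of $C$.

(2) Suppose that $C$ contains a nonempty class $H$ of unary functions such that, for all $h\in H$ and $k\in N$, another member of $H$ agrees with $h$ on $[0,k]$. Then there is a recursive $f$ as in (1). This applies in particular to $H=FinFunc^1$.

*Proof.* (1) The finite sequence on which a machine refutes $f$ also begins a presentation of a member of $C$.

(2) Enumerate the unary members of $C$ as $\varphi_0,\varphi_1,\ldots$. Take $h_0\in H$ and $k_0=0$. Given $h_i$ and $k_i$, search for $h_{i+1}\in H$ and $k_{i+1}>k_i$ such that $h_{i+1}$ agrees with $h_i$ on $[0,k_i]$ and differs from $\varphi_i$ somewhere on $[0,k_{i+1}]$. The search ends because at least two members of $H$ agree with $h_i$ on $[0,k_i]$. Let $f$ be the pointwise limit of the $h_i$. □

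## 3. Loop Programs and Extended Simple Functions

Loop programs [MR67] are built from the instructions `X:=0`, `X:=X+1` and `X:=Y` by sequencing and by `LOOP X ... END`. The body of a loop is repeated as many times as the value of `X` on entry. $Loop(\nu)$ is the set of programs of nesting depth at most $\nu$, and $Loop(\infty)$ is the set of all loop programs.

**Definition 3.** Let $\Omega$ be a finite set of recursive functions. An $n$-ary *$\Omega$-program* is a term built from $0,x_1,\ldots,x_n$ by two kinds of operations.

- The *free operations* are $succ$, $plus$, $if$ and the members of $\Omega$. Here $if(x,y)$ is $x$ when $y=0$, and is $0$ otherwise.
- The *counted operations* are $pred(x)=x\dot-1$, $div(x,e)=\lfloor x/e\rfloor$ and $mod(x,e)$, with constant *divisors* $e\ge2$.

Numerals are written with $0$ and $succ$. For a program $g$, let $\#pred(g)$ be the number of occurrences of $pred$, and let $\Pi dvs(g)$ be the product of all occurrences of divisors. Let $depth(g)$ be the largest number of counted operations on a branch of $g$. For $c\ge0$, $d\ge1$, $k\ge3$ and $r\ge1$, the following sets of $\Omega$-programs are called *slices*:

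$$
\begin{aligned}
S_\Omega(c,d)&=\{g\mid \#pred(g)\le c,\ \Pi dvs(g)\le d\},\\
S_\Omega[k]&=\{g\mid (\#pred(g)+3)\,\Pi dvs(g)\le k\},\\
T_\Omega(r)&=\{g\mid depth(g)\le r\text{ and every divisor in }g\text{ is at most }r\}.
\end{aligned}
$$

The classes of [Miy95, Theorem 3] are $\mathcal FS_\emptyset(c,d)$ and $\mathcal FS_\emptyset[k]$. The divisor $1$, which is allowed there, adds no functions. Every slice is closed under subprograms and lies in some $T_\Omega(r)$, since $S_\Omega(c,d)\subseteq T_\Omega(c+d)$ and $S_\Omega[k]\subseteq T_\Omega(k)$. We write $times(x,y)=xy$ and $pow(x,y)=x^y$, with $0^0=1$.

For $t\ge0$ and $p\ge1$, write $x\equiv_{t,p}y$ if either $x=y$, or $x,y\ge t$ and $p\mid x-y$. On tuples the relation is taken coordinatewise; this is the compatibility relation of Tsichritzis [Tsi70]. Its finitely many classes in $N^n$ are the *$(t,p)$-cells*. Each coordinate of a cell is either fixed or *unbounded*, and an unbounded coordinate runs through an arithmetic progression. An operation *preserves* $\equiv_{t,p}$ if it sends equivalent tuples to equivalent numbers.

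**Definition 4.** (1) $\Omega$ is *congruential* if for every $m\ge1$ there are $t\ge0$ and a positive multiple $p$ of $m$ such that all members of $\Omega$ preserve $\equiv_{t,p}$.

(2) An operation is *piecewise increasing* if there is $b_0$ such that, on each $(b_0,1)$-cell and for each unbounded coordinate, the operation is either independent of that coordinate or strictly increasing in it.

If $b_0$ works in (2), so does every larger number. The operations $succ$, $plus$, $if$, $times$ and $pow$ are piecewise increasing with $b_0=2$. Every function that is strictly increasing in all its variables is also piecewise increasing.

We use the following known results.

**Theorem 1.**

(i) [Tsi70] The $\emptyset$-programs compute exactly $\mathcal FLoop(1)$.

(ii) [MR67] Each $\mathcal FLoop(\nu)$ is closed under composition. $\mathcal FLoop(2)$ consists of the Kalmár elementary functions, and $\mathcal FLoop(\infty)$ of the primitive recursive functions. Equivalence of $Loop(2)$ programs is undecidable.

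(iii) (See [CGG20, Lemma 3.1].) Every equivalence relation of finite index on $N$ that is preserved by $succ$ is some $\equiv_{t,p}$.

(iv) [Kho91, GV04] There is a recursive function $Z$ with the following property. Let $P,P_1,\ldots,P_l$ be real polynomials of degree at most $\delta$. Let $f_1,\ldots,f_l$ be analytic on $\mathbb R$ with $f_j'=P_j(f_1,\ldots,f_j)$. Then $P(f_1,\ldots,f_l)$ vanishes identically or has at most $Z(l,\delta)$ zeros.

(v) Every ideal of $\mathbb Q[z_1,\ldots,z_l]$ is finitely generated (Hilbert). Membership in an ideal given by generators is decidable [Her26].

## 4. Operations That Break Congruences Destroy Refutability

No monotonicity is assumed in this section. The proof applies the Myhill–Nerode construction (see [CGG20]) to a set of hypotheses that forms a group.

**Theorem 2.** Suppose that the condition of Definition 4(1) fails for $m$. Then no class containing $\mathcal FS_\Omega(0,m)$ is refutably inferable, even if only recursive targets are presented.

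*Proof.* Every operation preserves $\equiv_{0,1}$, so $m\ge2$. Let $A$ be the class of unary functions computed by $\Omega$-programs without counted operations, and put
$$H=\{f\bmod m\mid f\in A\}\subseteq\mathcal FS_\Omega(0,m).$$
Since $A$ is closed under sums, $H$ is a subgroup of $(\mathbb Z/m\mathbb Z)^N$.

Suppose that $H$ is finite. Write $x\sim y$ if $h(x)=h(y)$ for all $h\in H$. This relation has finite index. Let $\sigma$ be obtained from a free operation by fixing all arguments but one. Then $f\circ\sigma\in A$ for all $f\in A$, so $\sigma$ preserves $\sim$. Changing one argument at a time shows that every free operation preserves $\sim$. By Theorem 1(iii), $\sim$ is some $\equiv_{t,p}$. Since $A$ contains the identity and $t\sim t+p$, we have $m\mid p$. This contradicts the choice of $m$.

Thus $H$ is infinite. For each $k$, two distinct members $h_1,h_2$ therefore agree on $[0,k]$. For any $h\in H$, the member $(h+h_1-h_2)\bmod m$ differs from $h$ and agrees with it on $[0,k]$. Lemma 1 applies. □

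**Example 1.** Let $p$ be even. The equivalent pairs $(t+1,t)$ and $(t+1,t+p)$ receive values of different parity under each of $\max$, $\min$ and $\dot-$. So if $\Omega$ contains one of these operations, $\mathcal FS_\Omega(0,2)$ is not refutably inferable.

## 5. Refutable Inference of Extended Simple Functions

In Lemmas 2–7, $\Omega$ is congruential and its members are piecewise increasing. We first show that a free operation either copies an argument or exceeds every large argument on which it depends. A related inequality is known for functions that preserve *all* congruences [CGG20].

**Lemma 2.** There is $b\ge2$ with the following properties.

(1) For each free operation $\omega$ and each $(b,1)$-cell $E$, there is a set $I$ of unbounded coordinates such that $\omega$ depends on $E$ only on $(x_i)_{i\in I}$, and one of the following holds:

- (a) $I=\{i\}$ and $\omega(\mathbf x)=x_i$ on $E$;
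- (b) $\omega(\mathbf x)>x_i$ for all $i\in I$ and $\mathbf x\in E$, where $I$ may be empty.

(2) For every $m\ge1$ there are $t^*\ge b$ and a positive multiple $p$ of $m$ such that all free operations preserve $\equiv_{t,p}$ for every $t\ge t^*$.

*Proof.* (1) Take $b_0\ge1$ that satisfies Definition 4(2) for all free operations. Fix $\omega$ and a $(b_0,1)$-cell $E_0$. Let $I_0$ be the set of unbounded coordinates in which $\omega$ is strictly increasing on $E_0$. For $i\in I_0$ and $z\in N$, let $\sigma_i(z)$ be the value of $\omega$ at the least point of $E_0$ with its $i$th coordinate replaced by $z$. Then $\sigma_i(z)-z$ is nondecreasing for $z\ge b_0$.

We claim that $\sigma_i(z)-z$ is eventually nonnegative. This is clear for $succ$, $plus$ and $if$. If it fails for $\omega\in\Omega$, there is $\kappa\ge1$ such that $\sigma_i(z)=z-\kappa$ from some point $z_0$ on. Take $z_0$ least. Then $z_0\ge1$, and
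$$\delta=\sigma_i(z_0-1)-(z_0-1-\kappa)\ne0.$$
Choose $\equiv_{t,p}$ preserved by $\omega$, and hence by $\sigma_i$, with $p>|\delta|$.

- If $t<z_0$, then $p$ divides $\sigma_i(z_0-1)-\sigma_i(z_0-1+p)=\delta-p$, which is impossible.
- If $t\ge z_0$, then $\sigma_i(t)<t$ and $\sigma_i(t)\ne\sigma_i(t+p)$, although $t\equiv_{t,p}t+p$.

This proves the claim.

There are finitely many functions $\sigma_i$ in all. Choose $b>b_0$ so that each of them satisfies either $\sigma_i(z)=z$ for all $z\ge b$, or $\sigma_i(z)>z$ for all $z\ge b$. Let $E\subseteq E_0$ be a $(b,1)$-cell, and let $I$ consist of the members of $I_0$ that are unbounded in $E$. For $i\in I$ and $\mathbf x\in E$,
$$\omega(\mathbf x)\ge\sigma_i(x_i)+\sum_{j\in I_0\setminus\{i\}}(x_j-b_0).$$
Each summand is zero throughout $E$ or positive throughout $E$. If the sum is positive for every $i\in I$, then (b) holds. If it is zero for some $i\in I$, then $I=\{i\}$ and $\omega(\mathbf x)=\sigma_i(x_i)$ on $E$, so (a) or (b) holds.

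(2) The operations $succ$, $plus$ and $if$ preserve every $\equiv_{t,p}$ with $t\ge1$. Let $\Omega$ preserve $\equiv_{t',p}$ with $m\mid p$, and put $t^*=\max(t',b)$. Suppose that $t\ge t^*$, $\omega\in\Omega$ and $\mathbf x\equiv_{t,p}\mathbf y$. Then $p\mid\omega(\mathbf x)-\omega(\mathbf y)$, and the two points lie in one $(b,1)$-cell. If they agree on $I$, the two values are equal. Otherwise $x_i,y_i\ge t$ for some $i\in I$, and both values are at least $t$ by (1). □

Fix $r\ge1$. A *ladder* is a sequence of relations $\theta_j={\equiv_{t_j,p_j}}$ for $0\le j\le r$, each preserved by all free operations, such that
$$t_0\ge b,\qquad p_0\ge2,\qquad t_{j+1}\ge(r+1)t_j,\qquad r!\,p_j\mid p_{j+1}.$$
Thus $\theta_{j+1}$ refines $\theta_j$. By Lemma 2(2), there is a ladder that remains a ladder when all $t_j$ are multiplied by the same positive integer. We fix such a ladder and build it, together with $b$, into our algorithms. From now on, an unqualified *cell* is a $(t_r,p_r)$-cell.

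**Lemma 3.** (1) In any ladder, $pred$, $div(\cdot,e)$ and $mod(\cdot,e)$ with $e\le r$ send $\theta_{j+1}$-equivalent numbers to $\theta_j$-equivalent numbers.

(2) Let $g\in T_\Omega(r)$ and let $E$ be a cell. Then $g$ maps $E$ into one $\theta_{r-depth(g)}$-class. In particular:

- (a) $g$ is constant on $E$ or is at least $b$ throughout $E$;
- (b) if $g=\omega(g_1,\ldots,g_l)$ with $\omega$ free, then $(g_1,\ldots,g_l)$ maps $E$ into one $(b,1)$-cell;
- (c) if $g$ is $div(g_1,e)$ or $mod(g_1,e)$, then $g_1\bmod e$ is constant on $E$.

*Proof.* Two distinct $\theta_{j+1}$-equivalent numbers are at least $(r+1)t_j$ and differ by a multiple of $r!\,p_j$. So their remainders modulo $e$ are equal. Their predecessors, and likewise their quotients by $e$, are at least $t_j$ and are congruent modulo $p_j$. This gives (1).

The first assertion of (2) follows by induction on $g$. Parts (a) and (b) use $t_0\ge b$. Part (c) uses $depth(g_1)\le r-1$ and $e\mid p_1$. □

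The next lemma adapts the emptiness test for finite tree automata.

**Lemma 4.** For every slice $S\subseteq T_\Omega(r)$, there is an algorithm that takes a finite set $G$ of $n$-ary facts and either returns a program in $S$ explaining $G$ or reports that there is none.

*Proof.* Scale the ladder so that $t_0$ exceeds all outputs in $G$. Define the *type* of an $n$-ary $g\in S$ to consist of:

- $depth(g)$;
- the $\theta_{r-depth(g)}$-class of $g(\mathbf x)$ for each input $\mathbf x$ of $G$;
- $\#pred(g)$ and $\Pi dvs(g)$, if $S$ is one of the first two kinds of slice.

There are finitely many types. Each output in $G$ forms a singleton class of every $\theta_j$, so the type of $g$ determines whether $g$ explains $G$. By Lemma 3(1) and the definition of a ladder, an operation and the types of its arguments determine whether the resulting program lies in $S$ and, if so, its type. Only finitely many operations occur in $S$.

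Start with $0,x_1,\ldots,x_n$. Repeatedly apply all operations to the programs collected so far, keeping a result if it lies in $S$ and has a new type. This process ends. By induction on programs, it finds a representative of every type. Test these representatives against $G$. □

We next show that one value leaves only finitely many possibilities on a whole cell. Gurevič [Gur85] used the value at one point to bound terms in $+$, $\times$ and exponentiation; see also [AJ24]. Here the counted operations can decrease values, and we control them through the depth.

**Lemma 5.** From $n$ and $v$ one can compute a finite set $U(v)\subseteq T_\Omega(r)$ of $n$-ary programs with the following property. If $g\in T_\Omega(r)$ is $n$-ary and $g(\mathbf a)\le v$ at some point $\mathbf a$ of a cell $E$, then $g$ agrees on $E$ with a member of $U(v)$.

*Proof.* Put $U(k,v)=\emptyset$ if $k<0$ or $v<0$. For $0\le k\le r$ and $v\ge0$, define $U(k,v)$ by recursion on $k$ and then on $v$. It consists of:

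- the variables and the numerals up to $\max(v,b)$;
- $\omega(h_1,\ldots,h_l)$, for $\omega$ free and all $h_i\in U(k,v-1)$;
- $pred(h)$ and $div(h,e)$, for $h\in U(k-1,r(v+1))$ and $2\le e\le r$.

These sets are finite, and members of $U(k,v)$ have depth at most $k$. We prove by induction on $g$ that, whenever $depth(g)\le k\le r$ and $g(\mathbf a)\le v$, the program $g$ agrees on $E$ with a member of $U(k,v)$. Then $U(v)=U(r,v)$ is as required.

The claim is clear if $g$ is a variable or is constant on $E$. By Lemma 3(2c), this covers $g=mod(g_1,e)$. If $g$ is $pred(g_1)$ or $div(g_1,e)$, then $depth(g_1)\le k-1$ and $g_1(\mathbf a)\le r(v+1)$, so the induction hypothesis applies.

Let $g=\omega(g_1,\ldots,g_l)$ be nonconstant on $E$, with $\omega$ free. Its arguments map $E$ into one $(b,1)$-cell $E'$. Apply Lemma 2(1) to $E'$.

In case (a), $g$ agrees with some $g_i$ on $E$, and we use the induction hypothesis for $g_i$.

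In case (b), $I$ is nonempty and $g_i(\mathbf a)\le v-1$ for $i\in I$. For these $i$, choose $h_i\in U(k,v-1)$ agreeing with $g_i$ on $E$. For $i\notin I$, let $h_i$ be the numeral $\min(g_i(\mathbf a),b)$. Then $(h_1,\ldots,h_l)$ also maps $E$ into $E'$, so $\omega(h_1,\ldots,h_l)$ agrees with $g$ on $E$. □

The slices have the following inner structure. The witnesses for the second difference are those of [Miy95, Lemma 2].

**Lemma 6.** Each of the following differences contains infinitely many functions of every arity $n$:
$$\mathcal FS_\Omega(c+1,d)\setminus\mathcal FS_\Omega(c,d),\qquad \mathcal FS_\Omega(c,d+1)\setminus\mathcal FS_\Omega(c,d),\qquad \mathcal FT_\Omega(r+1)\setminus\mathcal FT_\Omega(r).$$

*Proof.* Let $C$ be $\mathcal FT_\Omega(r)$, or $\mathcal FS_\Omega(c,d)$ with $r=c+d$. By Lemma 3(2a), the zero set of an $n$-ary member of $C$ is a union of cells, so only finitely many zero sets occur. Hence there is a largest $j\ge0$ such that some $n$-ary $f\in C$ equals $x_1\dot-j$ whenever $x_1\ge1$. The functions
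$$pred(f)+if(s,x_1)\qquad(s\in N)$$
are distinct and equal $x_1\dot-(j+1)$ whenever $x_1\ge1$. So none of them lies in $C$. This settles the first and third differences.

For the second, consider the cell $E=\{(x,0,\ldots,0)\mid x\in t_r+p_rN\}$. We claim that each $g\in S_\Omega(c,d)$ is constant on $E$ or satisfies $\liminf g/x\ge1/\Pi dvs(g)$ along $E$. We argue by induction. Variables and the steps for $pred$ and $div$ are immediate, and $mod$ gives a constant. If a free operation gives a nonconstant $g$, then by Lemmas 3(2b) and 2(1), $g$ is at least one of its nonconstant arguments throughout $E$. This proves the claim. Hence no function $div(x_1,d+1)+s$ lies in $\mathcal FS_\Omega(c,d)$. □

**Example 2.** The set $\{times,pow\}$ is congruential. This follows from the known finite quotients of exponential arithmetic [BL92], but we need explicit constants.

Let $t\ge\max(m,2)$. Clearly $times$ preserves $\equiv_{t,m!}$, and so does $pow$ when its exponent is fixed. Now fix the base $x$ and let $y\equiv_{t,m!}y'$ with $y\ne y'$. If $x\le1$, then $x^y=x^{y'}$. Otherwise both powers are at least $t$. Let $q^k$ be a prime power exactly dividing $m!$, so that $k\le t$. If $q\mid x$, both powers vanish modulo $q^k$. If $q\nmid x$, they are congruent modulo $q^k$ by Euler's theorem, since $q^{k-1}(q-1)\mid m!$. So $pow$ preserves $\equiv_{t,m!}$.

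Lemma 2(1) holds with $b=2$ by inspection. For $\Omega\subseteq\{times,pow\}$ we use this $b$, and a ladder can be computed from $r$.

Finite inference also needs a test for agreement on a cell. For powers we count zeros, following the treatment of exponential identities by Richardson and Macintyre [Ric69, Mac81].

**Lemma 7.** (1) If the members of $\Omega$ are polynomials over $\mathbb Q$, then from $g\in T_\Omega(r)$ and a cell $E$ one can compute a polynomial over $\mathbb Q$ that agrees with $g$ on $E$.

(2) If $\Omega\subseteq\{times,pow\}$, then it is decidable, uniformly in $r$, whether $g,h\in T_\Omega(r)$ agree on a given cell $E$.

*Proof.* Let $\mathbf a$ be the least point of $E$. We translate each program $g$ into a real expression $\tilde g$. If $g(\mathbf a)\le1$ or $g=mod(g_1,e)$, let $\tilde g$ be the constant $g(\mathbf a)$. Otherwise translate

- $if(g_1,g_2)$ as $\tilde g_1$;
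- $pred(g_1)$ as $\tilde g_1-1$;
- $div(g_1,e)$ as $(\tilde g_1-\rho)/e$, where $\rho=g_1(\mathbf a)\bmod e$.

Keep variables, and apply every other operation to the translated arguments. By Lemma 3(2), $\tilde g=g$ on $E$. This proves (1).

For (2), let $B$ be the real box obtained from $E$ by letting each unbounded $x_i$ range over $[a_i,\infty)$. A power survives the translation only if, at $\mathbf a$, its base is at least $2$ and its exponent is at least $1$. By induction, each translated subprogram is defined and continuous on $B$, is nondecreasing in every variable, and is at least its value at $\mathbf a$. In particular, all bases are at least $2$ on $B$.

Choose an unbounded coordinate $i$, fix the other coordinates at values from $E$, and substitute $x_i=a_i+\exp(\tau)$ with $\tau\in\mathbb R$. Form a list of analytic functions of $\tau$. Begin with $\exp(\tau)$. Then, for each power $u^w$ in $\tilde g$ or $\tilde h$, inner ones first, append $1/u$, $\log u$ and $u^w$. We have
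$$(1/u)'=-u'(1/u)^2,\qquad(\log u)'=u'(1/u),\qquad(u^w)'=u^w\bigl(w'\log u+wu'(1/u)\bigr).$$
Here $u,w,u',w'$ are polynomials in earlier members of the list. So the list has the form required in Theorem 1(iv), and $\tilde g-\tilde h$ is a polynomial in its members.

The fixed coordinates affect only the coefficients. Hence we can compute from $g$ and $h$ a number $Z_0$ such that, on every such open half-line, $\tilde g-\tilde h$ vanishes identically or has at most $Z_0$ zeros. Thus agreement at the first $Z_0+2$ points of an axis-parallel line of $E$ implies agreement on that line. Treating one coordinate at a time, $g$ and $h$ agree on $E$ if and only if they agree on the finite grid formed by the first $Z_0+2$ values of each unbounded coordinate. □

The following procedure applies to a slice $S\subseteq T_\Omega(r)$ whenever agreement of two programs of $T_\Omega(r)$ on a cell is decidable.

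```
procedure RIIM_FIN(S);
input:  a presentation of a total function;
output: at most one program in S, and possibly "refute";
begin
  G := {the first fact};            /* this fixes the arity */
  read facts into G until every cell contains an input of G;
  v := the largest output in G;
  W := the empty set;
  for each cell E and all h, h' in U(v) that differ on E do
    add to W a point of E at which h and h' differ;
  read facts into G until every point of W is an input of G;
  if no program in S explains G then output "refute" and stop;
  output a program g in S that explains G;        /* Lemma 4 */
  read facts into G until g does not explain G;
  output "refute" and stop
end
```

**Theorem 3.** Let $\Omega$ be a finite set of piecewise increasing recursive operations.

(1) The following are equivalent.

- (a) $\Omega$ is congruential.
- (b) $\mathcal FS_\Omega(0,d)$ is refutably inferable for every $d$.
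- (c) $\mathcal FS$ is refutably inferable from partial data for every slice $S$.

When these hold, $\{\mathcal FS_\Omega(c,d)\}_{c\ge0,d\ge1}$ and $\{\mathcal FT_\Omega(r)\}_{r\ge1}$ are 2-dimensional and 1-dimensional rich series slicing the class of all functions computed by $\Omega$-programs.

(2) Let $\Omega$ be congruential. Then $\mathcal FS$ is refutably and finitely inferable for every slice $S$ if and only if, for each $r$, equivalence of programs in $T_\Omega(r)$ is decidable.

(3) For $\Omega\subseteq\{times,pow\}$, all the classes $\mathcal FS_\Omega(c,d)$, $\mathcal FS_\Omega[k]$ and $\mathcal FT_\Omega(r)$ are refutably and finitely inferable. They are also refutably inferable from partial data. Machines of both kinds can be computed from the bounds.

*Proof.* (1) Clearly (c) implies (b), and (b) implies (a) by Theorem 2. Assume (a), and let $S\subseteq T_\Omega(r)$. The machine keeps its hypothesis as long as it explains the facts read. When it has no such hypothesis, it uses Lemma 4 to find one, and refutes if there is none. Any refutation is therefore correct.

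Suppose that the machine never refutes, and let $G$ be the set of all facts in the sequence. Choose one fact for each cell that contains an input of $G$, and let $v$ bound their outputs. Once these facts have been read, every hypothesis agrees on each of those cells with a member of $U(v)$. So these hypotheses have only finitely many restrictions to the inputs of $G$. A discarded hypothesis contradicts a fact that all later hypotheses explain, so its restriction never returns. Hence the machine converges, and its last hypothesis explains $G$. This proves (c).

Both series contain all constants in their first members, and Lemma 6 gives the differences. Their union contains $\mathcal FLoop(1)$, which contains $FinFunc^1$ [Miy95, Theorem 2]. By Lemma 1 the union is not refutably inferable. So both series are rich.

(2) We first verify the procedure. On a presentation it reaches the consistency test after finitely many steps. Consider two programs of $S$ that explain $G$ at that moment. On each cell $E$ they agree with members of $U(v)$, by Lemma 5. These two members agree on $W\cap E$, and hence on $E$. So the two programs are equivalent. If the target lies in $\mathcal FS$, it therefore equals the output $g$ and is never refuted. If it does not, then either the consistency test fails or a later fact contradicts $g$.

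Now assume that equivalence is decidable in each $T_\Omega(r)$. The sets $\{a\}$ and $a+p_rN$ are, respectively, the zero sets of
$$(x\dot-a)+if(1,(x+1)\dot-a)\quad\text{and}\quad mod(x+(p_r-1)a,\,p_r)+if(1,(x+1)\dot-a),$$
where $\dot-\,a$ abbreviates $a$ applications of $pred$. Summing over the coordinates, each cell $E$ is the zero set of a program $\chi_E\in T_\emptyset(t_r+p_r)$. Programs $h,h'\in T_\Omega(r)$ agree on $E$ exactly when $if(h,\chi_E)$ and $if(h',\chi_E)$ are equivalent. These programs lie in $T_\Omega(t_r+p_r)$, so the procedure is effective.

Conversely, let $M$ finitely infer $\mathcal FT_\Omega(r)$, and let $g,h\in T_\Omega(r)$ have the same arity. Run $M$ on a presentation of $g$ until it outputs a program. If $h$ explains the facts read so far, these facts also begin a presentation of $h$, so the output computes both $g$ and $h$. Otherwise $g$ and $h$ differ. This decides equivalence.

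(3) Example 2 supplies $b$ and the ladder effectively. Use the machine from (1) for partial data. For finite inference, use the procedure with the test of Lemma 7(2). □

**Remark.** The case $\Omega=\emptyset$ includes the inferability assertions of [Miy95, Theorem 3], which our proof does not use. The procedure printed there has no counterpart of Lemma 4. For $c=0$, $d=1$ and the target $pred$, it interpolates the target correctly and then searches forever for a program in the slice, without refuting. Lemma 4 closes this gap.

For a polynomial in one variable, the criterion has a simple form.

**Corollary 1.** Let $q\in\mathbb Q[x]$ map $N$ into $N$, and let $\Omega=\{q\}$. If the derivative $q'$ takes integer values on $N$, then $\mathcal FS$ is refutably and finitely inferable for every slice $S$. Otherwise some $\mathcal FS_\Omega(0,d)$ is not refutably inferable.

*Proof.* The polynomial $q$ is piecewise increasing. Let $D$ be a common denominator of its coefficients. Then
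$$q(x+p)-q(x)=p\,q'(x)+p^2R(x,p),$$
where $DR$ has integer coefficients. So, when $D\mid p$, the left side is divisible by $p$ exactly when $q'(x)$ is an integer.

If $\Omega$ is congruential, $q'(x)$ is therefore an integer for all large $x$. It is then an integer for all $x\in N$, because $q'(x+D)-q'(x)\in\mathbb Z$.

Conversely, let $q'$ take integer values. Either $q$ is constant or $q(x)\ge x$ for all large $x$. So $q$ preserves $\equiv_{t,mD}$ for all large $t$, and $\Omega$ is congruential. Equivalence in $T_\Omega(r)$ is decided cell by cell, by comparing the polynomials of Lemma 7(1) after substituting the fixed coordinates. Apply Theorem 3. □

**Example 3.** By Corollary 1, the sum of cubes $1^3+\cdots+x^3$ may be used without limit, but the sum $1+\cdots+x$ may not.

Free operations can also grow faster than every primitive recursive function. Let $F$ be recursive and strictly increasing in all variables. Then $F(\mathbf x)\ge\max_i x_i$, so the factorial $F(\mathbf x)!$ is piecewise increasing and preserves $\equiv_{t,m!}$ for $t\ge m$. The conditions of Theorem 3(1) thus hold for $times$ and $pow$ together with any finitely many such operations.

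## 6. Refutable Inference of Functions Computed by Nested Loops

Partial data allow us to feed the outputs of arbitrary loop programs to the machines of Section 5. Let $2\le\nu\le\infty$. The *size* of a loop program is its number of instructions plus its number of input variables. Up to renaming variables, there are finitely many programs of each size.

**Definition 5.** For $r,n\ge1$, let $o_1,\ldots,o_l$ be the $n$-ary $Loop(\nu)$ programs of size at most $r$, and put
$$\mathbf o(\mathbf x)=(\mathbf x,o_1(\mathbf x),\ldots,o_l(\mathbf x)).$$
The $n$-ary members of the class $L_\nu(r)$ are the functions $g\circ\mathbf o$, where $g\in T_{\{times\}}(r)$ has arity $n+l$.

This class contains $\mathcal FT_{\{times\}}(r)$, and hence Miyahara's class $\mathcal FS_\emptyset(c,d)$ whenever $c+d\le r$. It is closed under pointwise application of $succ$, $plus$, $times$ and $if$.

**Theorem 4.** Let $2\le\nu\le\infty$.

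(1) Every $L_\nu(r)$ is refutably and finitely inferable, and $\{L_\nu(r)\}_{r\ge1}$ is a 1-dimensional rich series slicing $\mathcal FLoop(\nu)$.

(2) A machine that refutably infers $L_\nu(r)$ from partial data can be computed from $r$. A machine that infers it finitely cannot be computed from $r$.

(3) $\mathcal FLoop(\nu)$ is not a union of refutably inferable classes that are closed under substituting constants for variables.

*Proof.* (1) For arities $n>r$ we have $l=0$, and Theorem 3(3) applies. For each $n\le r$ and each cell $E\subseteq N^{n+l}$, put $X_E=E\cap\mathbf o(N^n)$. Let $J_E$ be the ideal of rational polynomials that vanish on $X_E$. There are finitely many such cells. By Theorem 1(v), we can build into the machine the list of nonempty $X_E$ and finitely many generators for each $J_E$. (For an earlier use of Noetherian rings in inductive inference, see [SV01].)

Two programs of $T_{\{times\}}(r)$ agree on $X_E$ exactly when the difference of their polynomials from Lemma 7(1) lies in $J_E$. This is decidable. If they disagree, a search through $\mathbf o(N^n)$ finds a witness.

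Replace each fact $(\mathbf x,y)$ by $(\mathbf o(\mathbf x),y)$, and run RIIM_FIN for $T_{\{times\}}(r)$ with the nonempty sets $X_E$ in place of the cells. Output $g\circ\mathbf o$ in place of $g$. Every point of every $X_E$ eventually appears as an input, and Lemma 5 applies because $X_E\subseteq E$. As in Theorem 3(2), any two programs that pass the consistency test agree on all of $\mathbf o(N^n)$. So the machine refutably and finitely infers $L_\nu(r)$.

The series is increasing. Its union is $\mathcal FLoop(\nu)$ by Theorem 1(i),(ii), and this union is not refutably inferable by Lemma 1. The zero sets of $n$-ary members of $L_\nu(r)$ are unions of the finitely many sets $\mathbf o^{-1}(E)$. Also, $pred(f)+if(s,x_1)\in L_\nu(r+1)$ whenever $f\in L_\nu(r)$. So the first argument of Lemma 6 gives infinitely many functions of each arity in every difference. Finally, $L_\nu(1)$ contains all constants.

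(2) Pass the facts $(\mathbf o(\mathbf x),y)$ to the machine for partial data from Theorem 3(3), and compose its hypotheses with $\mathbf o$. This construction is effective in $r$.

Suppose that finite learners could be computed from $r$. Given two $Loop(2)$ programs, take $r$ at least their sizes. The last argument in the proof of Theorem 3(2) would decide their equivalence, contrary to Theorem 1(ii).

(3) The function $bit(a,x)=\lfloor a/2^x\rfloor\bmod2$ is elementary. A class that contains it and is closed under substituting constants contains $FinFunc^1$. Apply Lemma 1. □

All classes in Theorem 3 are closed under substituting constants. Part (3) shows that this property must be given up in order to cover even $\mathcal FLoop(2)$.

## 7. Concluding Remarks

Among piecewise increasing operations, the preservation of congruences decides which ones a refutable hypothesis space of the above kind can use without limit. Their rate of growth is no obstacle.

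Some hypothesis beyond congruentiality is needed in Theorem 3. Consider
$$\omega(a,x)=(2\min(a,x))!\,\bigl(1+bit(a,x)\bigr).$$
For $t\ge1$, this operation preserves $\equiv_{t,p}$ with $p=2^t t!$. Indeed, its value is a positive multiple of $p$ when $a,x\ge t$. It is independent of $x$ when $a<t\le x$, and it depends on $a$ only modulo $2^t$ when $x<t\le a$. Yet for each of the uncountably many $\varepsilon:N\to\{0,1\}$, the function $(2x)!\,(1+\varepsilon(x))$ is a pointwise limit of functions $\omega(a,\cdot)$. By Lemma 1(1), $\mathcal FS_{\{\omega\}}(0,1)$ is not refutably inferable.

We leave open a criterion for arbitrary recursive operations. We also make no claim about the running time of the machines.
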